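# The Cost of Continuous Control in Optimal Station Keeping of a Streamlined Underwater Vehicle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least worst-case excess cost of a continuous controller is determined, up to constant factors, for the station keeping game of a fully actuated six degree-of-freedom underwater vehicle. The vehicle is streamlined, has quadratic drag and block diagonal inertia, and obeys a pitch limit. The quadratic cost is block diagonal, is isotropic in translation, and weights the disturbance more heavily than the control. For large $\rho$, every locally Lipschitz controller, including adaptive and time-varying ones, exceeds the game value by at least $c\rho^{3/2}$ from some rest state at distance $\rho$. A continuous time-varying controller attains this order. Locally Lipschitz policies that respect the pitch limit differ from the optimal policies by at least $c\rho$ in the supremum norm, which is the order of the cruising thrust. The constants do not depend on the number of neurons, the gains, or the sampled data.

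## I. Introduction

An autonomous underwater vehicle (AUV) that is displaced from its station must trade time spent away against the propulsion used to return. Drag governs this trade at long range, and a streamlined hull travels most cheaply along its long axis. An efficient controller therefore turns the vehicle onto the line of sight, and must decide which way to turn. This paper quantifies the cost of making that decision continuously.

Walters and Dixon [1] pose station keeping as a zero-sum game between the thrusters and a disturbance, and approximate its solution with an actor-critic law. Assuming a continuously differentiable value function, they state a semi-global, uniformly ultimately bounded (UUB) result for the state and the policy errors. The experimental sequel [2] makes the same smoothness assumption. A natural question is whether a richer network or a better update law can make the policy error and the excess cost small on any prescribed operating region.

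Value functions are known to be nonsmooth in other problems, such as pendulum swing-up [3]. Under a Lyapunov-type hypothesis, Kunisch and Vásquez-Varas [4] show that smooth feedback approaches the optimal cost uniformly when the value is $C^1$ or semiconvex, and in $L^p$, $p<\infty$, when it is semiconcave. They also give a nondifferentiable example. Nearly optimal discontinuous feedback is constructed in [5], and upper bounds on suboptimality in terms of approximation errors are given in [6], [7]. Topology can prevent continuous global stabilization [8], continuous motion planning [9], and the continuous selection of shortest paths [10]. These results do not determine how much an AUV must lose to continuity. In particular, [8] does not apply, because the state space considered here is convex.

In this paper the loss is shown to be of exact order $\rho^{3/2}$ at large range $\rho$, against a total cost of order $\rho^{5/2}$. The unavoidable policy error is at least of order $\rho$. The results hold for streamlined vehicles with a pitch limit and translationally isotropic weights (Assumptions 1–3). The lower bounds combine a winding argument with a strict dissipation inequality, a standard tool of turnpike theory [11]. The upper bound lets two planners share the travel time, a variation on the partition of unity arguments of [9], and tracks the result with a funnel controller [12].

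## II. Vehicle Model

Let $\eta=(x,\Theta)$, where $x\in\mathbb R^3$ is the earth-fixed position and $\Theta=(\phi,\theta,\psi)\in\mathbb R^3$ contains roll, pitch, and yaw. The body-fixed velocity $\nu=(v,\omega)$ satisfies $\dot x=J_1v$ and $\dot\Theta=J_2\omega$, with the Z-Y-X Euler angle matrices of [1], [13]. In particular, $J_1$ is a rotation and

$$J_1e_1=(\cos\psi\cos\theta,\ \sin\psi\cos\theta,\ -\sin\theta).\tag{1}$$

For a neutrally buoyant vehicle with block diagonal inertia, the model in [1] is

$$M_1\dot v+\omega\times M_1v+D_1(\nu)=J_1^TF,\tag{2}$$

$$M_2\dot\omega+\omega\times M_2\omega+v\times M_1v+D_2(\nu)+g_\Theta(\Theta)=J_2^TN.\tag{3}$$

The net input $w\triangleq(F,N)=u_1+u_2$ is the sum of the control $u_1$ and the disturbance $u_2$. The inertia $M_1=\operatorname{diag}(m_1,m_2,m_3)$ satisfies $0<m_1\le m_2,m_3$, and $M_2$ is symmetric positive definite. The restoring moment $g_\Theta$ is smooth and $2\pi$-periodic, with $g_\Theta(0)=0$. The damping $D=(D_1,D_2)$ satisfies $D(0)=0$ and

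$$\|D(\nu)-D(\nu')\|\le C(1+\|\nu\|+\|\nu'\|)\|\nu-\nu'\|.\tag{4}$$

Throughout, $c$ and $C$ are positive constants that may change between occurrences. Unless stated otherwise, they depend only on the vehicle, the weights, and the angles $\theta_0,\theta_1$ introduced below.

**Assumption 1.** The state $\zeta\triangleq(\eta,\dot\eta)$ is confined to $\mathcal X\triangleq\{\zeta:|\theta|<\theta_0\}$, where $0<\theta_0<\pi/2$.

**Assumption 2.** The vehicle is streamlined in the following sense. Let $\Gamma$ be the surge axis $\mathbb Re_1$ or its closed forward half, and let $v_\perp\triangleq\operatorname{dist}(v,\Gamma)$. There are constants $d_0\ge0$ and $d,k,d_r>0$ such that, for all $\nu$,

$$(M_1v)^TD_1(\nu)\ge\|M_1v\|\left(d_0\|v\|+d\|v\|^2+kv_\perp^2\right),\tag{5}$$

and, for all $v\in\Gamma$ and all $\omega$,

$$D_1(v,0)=(d_0+d\|v\|)v,\qquad \omega^TD_2(v,\omega)\ge d_r\|\omega\|^3.\tag{6}$$

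By continuity, (6) gives $D_2(v,0)=0$ on $\Gamma$.

*Example 1 (diagonal drag with body lift).* Let $\Gamma=\mathbb Re_1$. Let $D_1$ and $D_2$ have components $(l_i+k_i|v_1|+d_i|v_i|)v_i$ and $(l_i'+d_i'|\omega_i|)\omega_i$, where $k_1=0$, $l_i,l_i'\ge0$, and $d_i,d_i'>0$. With $\mu_i=m_i/m_1$, Assumption 2 holds if

$$l_i\ge\mu_il_1,\qquad k_i>\tfrac32\mu_id_1,\qquad d_i>\sqrt2\,\mu_i^2d_1,\qquad i=2,3.$$

To verify (5), put $y^2=\mu_2^2v_2^2+\mu_3^2v_3^2$ and $n^2=v_1^2+y^2$, so that $n\ge\|v\|$ and $y\ge v_\perp$. The inequalities $y^3\le\sqrt2\sum_{i=2}^3\mu_i^3|v_i|^3$ and $n^3\le|v_1|^3+\frac32|v_1|y^2+y^3$ show that the left side of (5) is at least $m_1n(l_1n+d_1n^2+ky^2)$ for some $k>0$.

*Example 2 (nearly isotropic hull).* The choices $M_1=m_1I$, $D_1=\|v\|\operatorname{diag}(d,d+k,d+k)v$, and $D_2=\|\omega\|\omega$ satisfy Assumption 2 for every $k>0$.

In earth-fixed coordinates, (2) and (3) become

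$$w=\bar M(\Theta)\ddot\eta+H(\Theta,\dot\eta),\qquad\text{equivalently}\qquad\dot\zeta=f(\zeta)+g(\zeta)w,$$

with $H(0,0)=0$. Since the vehicle is fully actuated, every curve $\eta$ that obeys the pitch limit and has a locally square integrable second derivative is a *trajectory*. On $\mathcal X$, the matrices $J_1,J_2,\bar M$, their inverses, and their derivatives are bounded. Together with (4), this gives the following property.

**Property 1.** Let $\rho\ge1$. On a set where $\|\eta\|=O(\rho)$, $\|\dot\eta\|=O(\rho^{1/2})$, and $\|\ddot\eta\|=O(\rho)$, the input satisfies $\|w\|\le C\rho$. Differences between two points of that set satisfy

$$\|\Delta w\|\le C\left(\rho\|\Delta\Theta\|+\rho^{1/2}\|\Delta\dot\eta\|+\|\Delta\ddot\eta\|\right).$$

## III. Formulation of the Differential Game

The local cost is $r\triangleq\zeta^TQ\zeta+u_1^TRu_1-\gamma^2\|u_2\|^2$.

**Assumption 3.** The weights $Q=\operatorname{diag}(qI_3,Q_2,q_vI_3,Q_4)$ and $R=\operatorname{diag}(r_1I_3,R_2)$ are symmetric positive definite, and $\gamma^2>\lambda_{\max}(R)$.

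*Remark 1.* Theorem 1 of [1] instead requires $\lambda_{\min}(R)\ge\gamma^2$. At a rest state with $\Theta=0$ and $x\ne0$, the drift $f$ vanishes, and the Hamilton-Jacobi-Isaacs equation reads $\zeta^TQ\zeta=\frac14V'g(R^{-1}-\gamma^{-2}I)g^TV'^T$. This has no solution under that requirement. Under Assumption 3 the game has a finite value, as shown below.

Let $R_\gamma\triangleq(R^{-1}-\gamma^{-2}I)^{-1}$, with translational block $r_\gamma I_3$, and define

$$\ell\triangleq\zeta^TQ\zeta+w^TR_\gamma w,\qquad V(\zeta_0)\triangleq\inf\int_0^\infty\ell\,dt,$$

where the infimum is over trajectories from $\zeta_0$. On the set in Property 1,

$$\ell\le C\rho^2,\qquad|\Delta\ell|\le C\rho\left(\|\Delta x\|+\rho\|\Delta\Theta\|+\rho^{1/2}\|\Delta\dot\eta\|+\|\Delta\ddot\eta\|\right).\tag{7}$$

The excess accumulated along a trajectory is

$$G(t)\triangleq\int_0^t\ell\,dt+V(\zeta(t))-V(\zeta(0)).$$

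By concatenation of trajectories, $G$ is nondecreasing and $G(t)\le\int_0^\infty\ell\,dt-V(\zeta(0))$.

A *continuous controller* $K$ on a compact set $\Omega\subset\mathcal X$ of initial states has the form

$$u_1=K_u(t,\zeta,z,\zeta_0),\qquad\dot z=K_z(t,\zeta,z,\zeta_0),\qquad z(0)=K_0(\zeta_0).$$

The internal state $z$ has any finite dimension. The maps are continuous, and $K_u,K_z$ are locally Lipschitz in $(\zeta,z)$ on a relatively open domain. The class contains the actor-critic law of [1], with $z$ the weight estimates, whenever the activation gradients and the projection are locally Lipschitz.

The guaranteed cost $\mathcal J(K,\zeta_0)$ is the supremum of $\int_0^Tr\,dt$ over $T\ge0$ and $u_2\in L^2_{\rm loc}$. It is infinite if, for some such $u_2$, the solution does not exist in $\mathcal X$ for all time. The quantity to be determined is

$$\Pi(\Omega)\triangleq\inf_K\ \sup_{\zeta_0\in\Omega}\left[\mathcal J(K,\zeta_0)-V(\zeta_0)\right].$$

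A *continuous family* on $\Omega$ assigns to each $\zeta_0\in\Omega$ a trajectory from $\zeta_0$, with the state jointly continuous in $(t,\zeta_0)$. A *family of plans* is a continuous family in which $\eta$ and its first three time derivatives are jointly continuous and vanish after a common finite time.

**Lemma 1.**

(i) If $\mathcal J(K,\cdot)$ is finite on $\Omega$, there is a continuous family with $\int_0^\infty\ell\,dt\le\mathcal J(K,\zeta_0)$ on $\Omega$.

(ii) For each family of plans and each $\varepsilon>0$, some continuous controller satisfies $\mathcal J(K,\zeta_0)\le\int_0^\infty\ell\,dt+\varepsilon$ on $\Omega$.

(iii) For each $\zeta_0$, $V(\zeta_0)=\inf_K\mathcal J(K,\zeta_0)<\infty$.

*Proof:* (i) Close the loop with $u_2=-\gamma^{-2}Ru_1$. Then $w=(I-\gamma^{-2}R)u_1$ and $r=\ell$. Truncations of this disturbance are admissible, so $\int\ell\,dt\le\mathcal J$ on the maximal interval of existence. Hence $u_2$ is square integrable there, and a finite escape time would force $\mathcal J=\infty$. Continuous dependence on initial data and parameters gives the family.

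(ii) Constants in this part may depend on the family. Mark planned quantities by a superscript $0$, and define

$$e=\eta-\eta^0,\qquad\tilde\zeta=(e,\dot e),\qquad p=\bar M(\Theta)(\dot e+e),\qquad y=R_\gamma w^0.$$

On the domain $\|p\|<\delta$, apply

$$u_1=R^{-1}b,\qquad b=y-\mu p,\qquad\mu=\frac{\kappa}{1-\|p\|^2/\delta^2}.$$

Since $\dot e=-e+\bar M^{-1}p$ and $e(0)=0$, the errors satisfy $\|\tilde\zeta\|\le C\delta$ and $\int_0^t\|\tilde\zeta\|^2\le C\int_0^t\|p\|^2$. For small $\delta$, the state thus remains in a compact subset of $\mathcal X$, where $\dot p=w-w^0+\xi$ with $\|\xi\|\le C\|\tilde\zeta\|$.

For any disturbance, expanding $\|\gamma u_2+b/\gamma\|^2\ge0$ gives

$$u_1^TRu_1-\gamma^2\|u_2\|^2\le2b^Tw-b^TR_\gamma^{-1}b.$$

The function $\Phi=-\kappa\delta^2\log(1-\|p\|^2/\delta^2)\ge0$ has derivative $2\mu p^T\dot p$. Therefore

$$r+\dot\Phi\le\ell^0+\left[2y^T(\dot p-\xi)+2\zeta^{0T}Q\tilde\zeta\right]+\left[\tilde\zeta^TQ\tilde\zeta+2\mu p^T\xi-\mu^2p^TR_\gamma^{-1}p\right].$$

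The signals $y$ and $\zeta^0$ are uniformly Lipschitz in time and have a common compact support. After integration by parts, the integral of the first bracket is at most $C\delta$. By Young's inequality and $\mu\ge\kappa$, the integral of the second is at most $(C-c\kappa^2)\int_0^t\|p\|^2$, which is nonpositive for large $\kappa$. Thus

$$\int_0^tr\,dt+\Phi(t)\le\int_0^\infty\ell^0\,dt+C\delta.$$

Since $r\ge-\gamma^2\|u_2\|^2$, $\Phi$ is bounded on bounded intervals, and the solution exists for all time. Choosing $C\delta\le\varepsilon$ proves (ii).

(iii) Every state is the start of a plan, so $V$ is finite. A trajectory of finite cost passes arbitrarily near the origin. From there, a cubic polynomial of unit duration reaches the origin at arbitrarily small cost. The resulting curve is an $H^2$ limit of plans with the same initial state, and the costs converge. The claim follows from (i) and (ii). ∎

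By (iii), $V$ is the value of the game, and $\Pi$ would vanish if the controller could depend arbitrarily on $\zeta_0$. Wherever $V$ is differentiable, the optimal policies are defined as in [1] by

$$u_1^*=-\tfrac12R^{-1}g^TV'^T,\qquad u_2^*=\tfrac1{2\gamma^2}g^TV'^T.$$

**Lemma 2.** The value $V$ is locally Lipschitz. At every point $\xi$ of differentiability, and for all $w$,

$$\ell(\xi,w)+V'(\xi)\left(f(\xi)+g(\xi)w\right)=(w-w^*)^TR_\gamma(w-w^*),\tag{8}$$

where $w^*=u_1^*(\xi)+u_2^*(\xi)$.

*Proof:* Constants in this proof are local. Perturbing a plan shows that $V$ is locally bounded. Trajectories that start near a given state and cost at most $V+1$ have $\|w\|_{L^2}\le C$. They therefore remain in a fixed compact ball in $\mathcal X$ for a fixed time $t_0$, with $\|\ddot\eta\|_{L^2(0,t_0)}\le C$. Add on $[0,t_0]$ a cubic that shifts the initial state by a small $\Delta\zeta$ and preserves the state at $t_0$. The cost changes by $O(\|\Delta\zeta\|)$, so $V$ is locally Lipschitz.

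Denote the left side of (8) by $\mathcal H(w)$. Constant inputs and $G\ge0$ give $\mathcal H\ge0$. For small $t$, take a trajectory from $\xi$ of cost at most $V(\xi)+t^2$. The Lipschitz bound gives $c\int_0^t\|w\|^2\le t^2+C\int_0^t(1+\|w\|)$. Hence $\int_0^t\|w\|^2=O(t)$, and $\|\zeta-\xi\|=O(t)$ on $[0,t]$. It follows that

$$t^2\ge G(t)=\int_0^t\mathcal H(w)\,dt+o(t).$$

Thus $\min\mathcal H=0$, and completing the square yields (8). ∎

## IV. Approximate Solution

An explicit approximation of $V$ at long range is developed next. Let $X\triangleq\|x\|$ and $\hat x\triangleq x/X$. With $\alpha=\sqrt{q/(3r_\gamma)}$ and $\alpha_1=\frac{d_0}3\sqrt{\alpha/d}$, define the functions of $X$

$$F_0=\alpha X+\alpha_1X^{1/2},\qquad\lambda=2r_\gamma F_0,\qquad a=d\lambda+m_1\lambda'+q_v,\qquad s=\sqrt{\frac{qX^2-r_\gamma F_0^2}{a}}.$$

The function $s^2$ is rational in $X^{1/2}$. As $X\to\infty$, $ds^2=\alpha X-2\alpha_1X^{1/2}+O(1)$ and $d_0s=3\alpha_1X^{1/2}+O(1)$. Consequently,

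$$s\asymp X^{1/2},\qquad|ss'|+|s(ss')'|=O(1),\qquad d_0s+ds^2-m_1ss'=F_0+O(1).\tag{9}$$

For a sufficiently large constant $X_0$ and for $X\ge X_0$, let

$$A(X)\triangleq\int_{X_0}^X(d_0\lambda+2as)\,dX,\qquad U(\zeta)\triangleq A(X)-\lambda(X)\|M_1v\|.$$

A *cruise* is a trajectory segment in $X\ge X_0$ with constant attitude, $v\in\Gamma$, and $\dot x=-s\hat x$. A cruise from range $X$ reaches $X_0$ in time $O(X^{1/2})$.

**Lemma 3.** There is $c_0>0$ such that, almost everywhere along any trajectory in $X\ge X_0$,

$$\ell+\dot U\ge c_0\left(\|N\|^2+X\|\dot x+s\hat x\|^2+Xv_\perp^2\right).\tag{10}$$

Along a cruise,

$$\ell+\dot U\le C(1+\|\Theta\|^2).\tag{11}$$

Moreover, $V\ge U$ on $X\ge X_0$.

*Proof:* Let $S=\|v\|=\|\dot x\|$, $P=\|M_1v\|\ge m_1S$, and $y=\dot X+S\in[0,2S]$. The term $\omega\times M_1v$ is orthogonal to $M_1v$, so (2) and (5) give

$$\dot P\le\|F\|-d_0S-dS^2-kv_\perp^2$$

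almost everywhere. This includes the set $P=0$, on which $\dot P=0$ almost everywhere. Substituting into $\dot U=(A'-\lambda'P)(y-S)-\lambda\dot P$ and completing the squares yields

$$\ell+\dot U\ge r_\gamma(\|F\|-F_0)^2+c\|N\|^2+k\lambda v_\perp^2+a(S-s)^2+(A'-\lambda'P)y.\tag{12}$$

Here $\lambda'$ is positive and bounded, and $a\asymp X$. Take $X_0$ large. If $S\le2s$, then $\lambda'Py\le asy$. If $S>2s$, then $\lambda'Py\le CS^2\le\frac a2(S-s)^2$. Since $A'\ge2as$, in both cases the last two terms of (12) sum to at least

$$\tfrac a2\left[(S-s)^2+2sy\right]=\tfrac a2\|\dot x+s\hat x\|^2.$$

This proves (10).

On a cruise, $S=s$, $P=m_1S$, $y=v_\perp=0$, and $\|F\|=d_0s+ds^2-m_1ss'$. The bound on $\dot P$ is then an equality, and $N=J_2^{-T}g_\Theta$ is bounded. The same computation gives $\ell+\dot U=r_\gamma(\|F\|-F_0)^2+O(1+\|\Theta\|^2)$, so (9) implies (11).

Finally, a trajectory of finite cost must reach $X=X_0$, where $U\le0$. Integrating (10) up to the first such time gives $V\ge U$. ∎

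The next lemma shows that $U$ is accurate near a horizontal cruise.

**Lemma 4.** Let $\varepsilon>0$ be sufficiently small and $\rho$ sufficiently large. Suppose that $\rho/2\le X\le2\rho$, $|\hat x_3|\le\varepsilon$, $\|\Theta\|\le\rho^{1/4}$, and

$$\|\dot x+s\hat x\|+v_\perp+\|\omega\|\le\varepsilon\rho^{1/2}.$$

Then $V(\zeta)-U(\zeta)\le C\varepsilon\rho^{3/2}+C\rho$.

*Proof:* Since $s\asymp\rho^{1/2}$, some unit vector $n\in\Gamma$ satisfies $\|J_1n+\hat x\|\le C\varepsilon$. By (1), $\theta=O(\varepsilon)$, and changes of size $O(\varepsilon)$ in $\theta$ and $\psi$ make $J_1n=-\hat x$. Hence there is a cruise state $\zeta^c$ at the same position with

$$\|\Theta-\Theta^c\|\le C\varepsilon,\qquad\|\dot\eta-\dot\eta^c\|\le C\varepsilon\rho^{1/2},\qquad|U(\zeta)-U(\zeta^c)|\le C\varepsilon\rho^{3/2}.$$

Cruise from $\zeta^c$ to $X_0$, and then follow a cubic of unit duration to the origin. By (11), the cruise costs at most $U(\zeta^c)+C\rho$. The cubic has monotone pitch and costs $O(1+\|\Theta^c\|^4)=O(\rho)$.

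To start from $\zeta$, add on $[0,\rho^{-1/2}]$ the cubic that corrects the initial state and vanishes with its derivative at the right endpoint. Its $j$th derivative is $O(\varepsilon\rho^{j/2})$. The pitch limit is preserved, and by (7) the cost changes by $O(\varepsilon\rho^{3/2})$. ∎

Two sets of initial states are considered. The first is a circle of level rest states,

$$\mathcal C_\rho\triangleq\{\zeta:x=\rho(\cos\beta,\sin\beta,0),\ \beta\in\mathbb R,\ \Theta=0,\ \dot\eta=0\}.$$

For a fixed $\theta_1\in(0,\theta_0)$, the second is the twelve-dimensional region

$$\Omega_\rho\triangleq\left\{\zeta:\|x\|\le\rho,\ |x_3|\le\|x\|\sin\theta_1,\ |\phi|,|\psi|\le\pi,\ |\theta|\le\theta_1,\ \|\dot\eta\|\le\rho^{1/2}\right\},$$

which contains $\mathcal C_\rho$. Extend $A$ by zero below $X_0$.

**Lemma 5.** For large $\rho$, there is a family of plans on $\Omega_\rho$ such that

$$A(\|x_0\|)-C\rho^{3/2}\le V(\zeta_0)\le\int_0^\infty\ell\,dt\le A(\|x_0\|)+C\rho^{3/2}.\tag{13}$$

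*Proof:* The first inequality follows from $V\ge U$ and $V\ge0$. For the last, let $h=\frac12(\theta_0-\theta_1)\rho^{-1/2}$, and define a discontinuous path $\bar\eta$ on $[-h,\infty)$ in three stages.

On $[-h,h]$, let $\bar\eta=\eta_0+t\dot\eta_0$. Next, the position runs straight from $x_0$ to the origin at speed $s(\max(X,X_0))$, which takes time $O(\rho^{1/2})$. After arrival, let $\bar\eta=0$.

During the run, the roll is zero and $J_1e_1=-\hat x_0$. By (1), this fixes a pitch in $[-\theta_1,\theta_1]$, and fixes the yaw modulo $2\pi$. Let $\psi_1\in(-\pi,\pi]$ and $\psi_2\in[0,2\pi)$ be two representatives of that yaw. Use $\psi_1$ for the first fraction $(1+\cos\psi_1)/2$ of the running time, and $\psi_2$ for the remainder.

Each representative is discontinuous in $x_0$ only where its share of the time vanishes, and the running time tends to zero with $x_0$. Hence $\zeta_0\mapsto\bar\eta$ is continuous into $L^1$.

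Let $\eta$ be the convolution of $\bar\eta$ with a fixed smooth, even probability density, rescaled to have support in $[-h,h]$. The first stage ensures the correct initial state, and averaging preserves the pitch limit. This defines a family of plans.

The path $\bar\eta$ has at most three jumps, each of size $O(1)$, and has speed $O(\rho^{1/2})$ elsewhere. Therefore $\|\dot\eta\|\le C\rho^{1/2}$ and $\|\ddot\eta\|\le C\rho$, and (7) applies. There are at most four exceptional times: the start of the run, the yaw switch, the passage through $X_0$, and arrival. The times within $h$ of these contribute at most $8h\cdot C\rho^2=O(\rho^{3/2})$.

On the rest of the run, the attitude is locally constant, and the second and third derivatives of position are bounded by (9). Convolution changes $x$ by $O(1)$ and changes $\dot x$ and $\ddot x$ by $O(h)$. By (7), it changes $\ell$ by $O(\rho)$ and the total cost by $O(\rho^{3/2})$.

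Before convolution, the run consists of at most two cruises and a final leg of cost $O(1)$. Since $U$ is unaffected by the yaw switch, (11) bounds its cost by $A(\|x_0\|)+O(\rho^{1/2})$. ∎

## V. Performance Analysis

The lower bounds rest on a loss that is incurred within a short initial interval.

**Theorem 1.** If Assumptions 1–3 hold, there are positive constants $L$, $c_1$, and $\rho_0$ with the following property. For $\rho\ge\rho_0$ and $T_\rho\triangleq L\rho^{-1/2}$, every continuous family on $\mathcal C_\rho$ defined for $t\in[0,T_\rho]$ has a member with

$$G(T_\rho)\ge c_1\rho^{3/2}.$$

*Proof:* The constants $c,C$ below are independent of $L\ge2$ and $\rho$. The number $L$ is chosen at the end, and $\rho$ is taken large relative to $L$.

*Selection of a trajectory.* The yaw $\psi(T_\rho)$ is a continuous, $2\pi$-periodic function of the bearing $\beta$. Hence $\psi(T_\rho)-\beta=\pi/2$ for some $\beta\in\mathbb R$. By (1), that vehicle is broadside at time $T_\rho$:

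$$x(0)^TJ_1(\Theta(T_\rho))e_1=0.\tag{14}$$

Fix this trajectory. It may be assumed that $G(T_\rho)\le\rho^{3/2}$.

*Integral estimate.* Use the time $\tau=\rho^{1/2}t\in[0,L]$, and define

$$E=\frac{\|N\|^2}{\rho^2}+\frac{\|\dot x+s\hat x\|^2+v_\perp^2}{\rho},\qquad W=\frac{V-U}{\rho^{3/2}}\ge0.$$

On any interval, the increment of $G$ equals $\int(\ell+\dot U)\,dt$ plus the increment of $\rho^{3/2}W$. As long as $\rho/2\le X\le2\rho$, (10) and the monotonicity of $G$ therefore give

$$\frac{c_0}2\int_{\tau_1}^{\tau_2}E\,d\tau\le\rho^{-3/2}G(T_\rho)+W(\tau_1).\tag{15}$$

On $\mathcal C_\rho$, $U=A(\rho)$, so $W(0)\le C$ by (13). Thus $\int E\,d\tau\le C$. Since $\rho^{-1/2}\|v\|\le C+\sqrt E$, it follows that $\|x-x(0)\|\le CL$. For large $\rho$, the range cannot reach $\rho/2$ or $2\rho$, and these estimates hold on all of $[0,L]$.

*Angular velocity.* Comparing $v$ with its nearest point in $\Gamma$, and using (4) and (6), gives

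$$\|v\times M_1v\|\le C\|v\|v_\perp,\qquad\omega^TD_2(\nu)\ge d_r\|\omega\|^3-C\|\omega\|(1+\|v\|+\|\omega\|)v_\perp.$$

Let $Y=\rho^{-1/2}(\omega^TM_2\omega)^{1/2}$. Multiplying (3) by $\omega^T$ and applying Young's inequality yields, almost everywhere,

$$\frac{dY}{d\tau}\le-cY^2+C\left(\sqrt E+E+\rho^{-1}\right),\qquad Y(0)=0.\tag{16}$$

Whenever $Y$ exceeds a suitable constant, the right side is at most $CE$, so $Y$ is bounded independently of $L$. Integrating (16) and using $\int_0^L\sqrt E\,d\tau\le C\sqrt L$ gives the second of the estimates

$$\sup_{[0,L]}Y\le C,\qquad\int_0^L(Y^2+E)\,d\tau\le C\sqrt L.\tag{17}$$

*Passage near a cruise.* By (17), there is $\tau_1\in[0,L-1]$ at which $Y^2+E\le CL^{-1/2}$. At that time, $\|\Theta\|\le CL\le\rho^{1/4}$ and $|\hat x_3|\le CL/\rho$. For large $L$, Lemma 4 applies with $\varepsilon=CL^{-1/4}$, giving

$$W(\tau_1)\le CL^{-1/4}+C\rho^{-1/2}.\tag{18}$$

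*Cost of turning broadside.* By (17), the axis $J_1e_1$ rotates at a bounded rate in $\tau$. Also, $\|\hat x-\hat x(0)\|\le CL/\rho$. By (14), there is therefore $\tau_0\in(0,1]$, independent of $L$ and $\rho$, such that $|\hat x^TJ_1e_1|\le\frac12$ on $[L-\tau_0,L]$.

On this interval, the distance from $-s\hat x$ to the line $\mathbb RJ_1e_1$ is at least $s/2$. That distance is at most $\|\dot x+s\hat x\|+v_\perp$, so $E\ge c$ there. Applying (15) on $[\tau_1,L]$ and using (18),

$$\rho^{-3/2}G(T_\rho)\ge c\tau_0-CL^{-1/4}-C\rho^{-1/2}.$$

Choosing first $L$ and then $\rho_0$ sufficiently large completes the proof. ∎

**Theorem 2.** If Assumptions 1–3 hold, then for all sufficiently large $\rho$,

$$c\rho^{3/2}\le\Pi(\mathcal C_\rho)\le\Pi(\Omega_\rho)\le C\rho^{3/2}.$$

*Proof:* A continuous controller with finite guaranteed cost on $\mathcal C_\rho$ yields a continuous family by Lemma 1(i). For the member selected in Theorem 1, $\mathcal J-V\ge G(T_\rho)\ge c_1\rho^{3/2}$. The middle inequality follows from $\mathcal C_\rho\subset\Omega_\rho$. The last follows by applying Lemma 1(ii) to the plans of Lemma 5. ∎

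The optimal policies are defined almost everywhere. The error of inputs $\hat u_1,\hat u_2$ along a trajectory is accordingly measured by

$$e_u(t)\triangleq\lim_{\varepsilon\to0}\ \operatorname*{ess\,sup}_{\|\xi-\zeta(t)\|<\varepsilon}\ \sum_{i=1}^2\|\hat u_i(t)-u_i^*(\xi)\|.$$

This is the ordinary policy error wherever $V$ is continuously differentiable.

**Theorem 3.** If Assumptions 1–3 hold and $\rho\ge\rho_0$, every continuous family on $\mathcal C_\rho$ generated on $[0,T_\rho]$ by inputs $\hat u_1,\hat u_2$ has a member with

$$\frac1{T_\rho}\int_0^{T_\rho}e_u^2\,dt\ge c\rho^2.$$

In particular, let $\hat u_1,\hat u_2$ be locally Lipschitz policies whose closed-loop trajectories from $\mathcal C_\rho$ remain in an open set $\chi\subset\mathcal X$ on $[0,T_\rho]$. Then

$$\|\hat u_1-u_1^*\|_{L^\infty(\chi)}+\|\hat u_2-u_2^*\|_{L^\infty(\chi)}\ge c\rho.\tag{19}$$

*Proof:* By Lemma 2, $G$ is absolutely continuous. If $V'(\xi)z\le b$ for almost every $\xi$ near $\zeta$, mollifying $V$ shows that $V(\zeta+hz)-V(\zeta)\le bh$ for small $h>0$. Hence, for almost every $t$, the derivative of $V(\zeta(t))$ is at most the essential limit superior of $V'(\xi)\dot\zeta(t)$ as $\xi\to\zeta(t)$.

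By (8) and the continuity of $f$, $g$, and $\ell$, this gives $\dot G\le\|R_\gamma\|e_u^2$. Integrating and applying Theorem 1 proves the first claim. Locally Lipschitz policies generate a continuous family along which $e_u$ is at most the left side of (19), which proves the second. ∎

**Corollary 1.** Under Assumptions 1–3, let $\rho\ge\rho_0$, and let $\chi\subset\mathcal X$ be a compact set containing $\mathcal C_\rho$. If $V$ is continuously differentiable near $\chi$, then some solution of $\dot\zeta=f+g(u_1^*+u_2^*)$ from $\mathcal C_\rho$ leaves $\chi$ by time $T_\rho$.

*Proof:* Suppose no solution leaves $\chi$. Approximate $u_1^*,u_2^*$ uniformly by smooth policies on a compact neighborhood $\chi'$ of $\chi$. If arbitrarily accurate approximations had trajectories from $\mathcal C_\rho$ reaching $\partial\chi'$ by time $T_\rho$, the Arzelà-Ascoli theorem would give a solution of the optimal closed loop that leaves $\chi$. Thus (19) applies on the interior of $\chi'$ to arbitrarily accurate approximations, a contradiction. ∎

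*Remark 2.* The value function in [1] is not computed with the limit $\theta_0$. Let $V_{\pi/2}$ be the value when only $|\theta|<\pi/2$ is imposed. The proof of (10) does not use the pitch limit, so $U\le V_{\pi/2}\le V$, and Lemma 2 is local. Theorems 1 and 3 and Corollary 1 therefore also hold relative to $V_{\pi/2}$, for trajectories in $\mathcal X$. For these vehicles, the smoothness hypothesis of [1] fails on every compact subset of $\mathcal X$ that contains $\mathcal C_\rho$, $\rho\ge\rho_0$, and is invariant under the optimal closed loop.

*Remark 3.* By (13), the value on $\mathcal C_\rho$ is asymptotic to $\frac85r_\gamma d^{1/2}\alpha^{3/2}\rho^{5/2}$, so the unavoidable relative loss of cost is of order $1/\rho$. The policy error in (19), however, remains at least a fixed fraction of the cruising thrust $F_0\sim\alpha\rho$. These are worst-case bounds over the operating region. They do not preclude accurate learning near the station or a small average excess cost.

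*Remark 4.* The loss is caused by the anisotropy of the hull. If $k=0$ in Example 2, translation and rotation decouple. A nearly optimal plan with $\Theta\equiv0$ can then be rotated about the vertical to give a family of plans on $\mathcal C_\rho$. By Lemma 1, $\Pi(\mathcal C_\rho)=0$ for every $\rho$. For every fixed $k>0$, it is of order $\rho^{3/2}$ as $\rho\to\infty$.

## VI. Conclusion

For a streamlined, pitch-limited AUV with the weights of Assumption 3, the least worst-case excess cost of a continuous station keeping controller at large range $\rho$ is of order $\rho^{3/2}$. Locally Lipschitz policies that respect the pitch limit have error at least of order $\rho$. Neither bound can be removed by enlarging the network or by changing a locally Lipschitz update law. A UUB result of the type in [1] therefore cannot be strengthened to semi-global approximation with arbitrary uniform accuracy.

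The controller attaining the upper bound depends on time and on the initial state, and it remains open whether a stationary policy attains the same order. Future work also includes explicit values of the constants, coupled inertia, and componentwise quadratic drag without lift, which does not satisfy Assumption 2.

## References

[1] P. Walters and W. E. Dixon, "Online approximate optimal station keeping of an autonomous underwater vehicle," arXiv:1310.0063, 2013.

[2] P. Walters, R. Kamalapurkar, F. Voight, E. M. Schwartz, and W. E. Dixon, "Online approximate optimal station keeping of a marine craft in the presence of a current," arXiv:1710.10511, 2017.

[3] H. Han and H. Yang, "On the nonsmooth geometry and neural approximation of the optimal value function of infinite-horizon pendulum swing-up," *Proc. Mach. Learn. Res.*, vol. 242, pp. 654–666, 2024.

[4] K. Kunisch and D. Vásquez-Varas, "Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions," arXiv:2312.11981, 2023.

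[5] A. Bressan and F. S. Priuli, "Nearly optimal patchy feedbacks for minimization problems with free terminal time," arXiv:0708.3897, 2007.

[6] M. Jones and M. Peet, "Bounding the error of value functions in Sobolev norm yields bounds on suboptimality of controller performance," arXiv:2502.15421, 2025.

[7] J. Liu, "Verifiable error bounds for physics-informed neural network solutions of Lyapunov and Hamilton-Jacobi-Bellman equations," arXiv:2603.19545, 2026.

[8] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, pp. 63–70, 2000.

[9] M. Farber, "Topological complexity of motion planning," *Discrete Comput. Geom.*, vol. 29, pp. 211–221, 2003.

[10] D. Recio-Mitter, "Geodesic complexity of motion planning," *J. Appl. Comput. Topol.*, vol. 5, pp. 141–178, 2021.

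[11] T. Faulwasser, M. Korda, C. N. Jones, and D. Bonvin, "On turnpike and dissipativity properties of continuous-time optimal control problems," *Automatica*, vol. 81, pp. 297–304, 2017.

[12] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, pp. 471–493, 2002.

[13] T. I. Fossen, *Handbook of Marine Craft Hydrodynamics and Motion Control*. Wiley, 2011.
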